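# A Short Proof of the Exact Variance Formulas for Leave-One-Out Regression Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the central result of Abadie, Ghadiri, Jadbabaie, and JafariNodeh (2025): leave-one-out regression adjustment (LOORA) is exactly unbiased, with a closed-form variance, under simple and complete random assignment. In both designs the estimation error is a sum over units plus an uncorrelated sum over pairs, so the variance is a sum of two squared norms. Under complete random assignment, symmetry and a trace determine all the required moments, and no joint assignment probability is computed. The argument also recovers the central limit theorems for LOORA and corrects two misprints in the original variance matrix.

## 1. Introduction

Covariates can sharpen the estimates from a randomized experiment, but fitting a regression to the experimental outcomes generally introduces bias (Freedman, 2008). Abadie, Ghadiri, Jadbabaie, and JafariNodeh (2025), henceforth AGJJ, avoid this bias by adjusting each outcome with a ridge regression fitted to the other units. Their main result has two parts. Their Theorem 1 gives unbiasedness and the exact variance for a Horvitz–Thompson estimator, LOORA-HT. Their Theorem 5 does the same for a difference-in-means estimator, LOORA-DM.

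The second part is the difficult one, because complete randomization makes the assignments dependent. AGJJ prove unbiasedness by conditioning. They then split the variance into three expectations, which they evaluate by enumerating the joint assignments of two, three, and four units.

We replace the enumeration with two observations. First, the error of LOORA-DM is linear in two random vectors, one indexed by units and one by pairs of units. Second, each vector has constant length and lies in a fixed subspace, and permutation symmetry forces its covariance matrix to be a multiple of the projection onto that subspace. Unbiasedness and the variance follow together.

The proofs allow any ridge parameter, unequal assignment probabilities, and unbalanced treatment groups. The finite-sample arguments are in Appendices A, B.1, and B.2 and use only elementary linear algebra. For LOORA-HT, our proof is a condensed form of the original calculation. The substantive simplification is for LOORA-DM.

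### 1.1. Related Work

The estimators and the theorems reproved here are due to AGJJ. They build on the unbiased adjustments of Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018). We know of no other proof of the LOORA-DM variance formula.

Several articles study related quadratic statistics. Zhao et al. (2024) derive the randomization bias and variance of an estimator that deletes the diagonal of the hat matrix. Chen and Li (2026) obtain the exact variance of a pairwise-comparison estimator from hypergeometric moments for seven overlap patterns. Lu, Yang, and Wang (2023) approximate a debiased estimator by a linear term plus a quadratic term. Chen and Feng (2026) do the same for leave-one-out adjustment in paired experiments, and obtain an expression of the same shape as our Theorem 1.

The tools we use are known. Our expansion is a degree-two instance of the finite-population Hoeffding decomposition (Bloznelis and Götze, 2001; see also Filmus, 2016). The pair weights are those of the unbiased two-sample statistics of Chen and Qin (2010) and Gretton et al. (2012). The projection on pairs is the U-centering of Székely and Rizzo (2014). The two covariance matrices in Lemma 2 are special cases of Zhang (2026, Theorem 6.9), and we prove them directly. Our contribution is the exact representation of LOORA-DM in these terms (Lemma 1) and the proof that results from it.

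### 1.2. Notation

*Vectors and matrices.* The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones of the appropriate length, and $\otimes$ is the Kronecker product. Division of vectors is entrywise. The centering matrix on $\mathbb R^n$ is $P=I-\mathbf 1\mathbf 1^\top/n$.

*Pair vectors.* A pair vector $c\in\mathbb R^{\binom n2}$ has one entry $c_{ij}=c_{ji}$ for each unordered pair of distinct units. Let $N$ be the incidence matrix of units and pairs, so that $(Nc)_i=\sum_{j\ne i}c_{ij}$. Let $\Pi$ be the orthogonal projection onto the null space of $N$. Lemma 4 gives $\Pi$ explicitly.

## 2. Finite Population Framework

Units $i=1,\dots,n$ have fixed potential outcomes $y_i^{(1)},y_i^{(0)}$ and fixed covariates $x_i$, whose transposes are the rows of $X$. Only the treatment indicators $d_i\in\{0,1\}$ are random. We observe $y_i=y_i^{(d_i)}$ and estimate
$$
\tau=\frac1n\sum_i\tau_i,\qquad \tau_i=y_i^{(1)}-y_i^{(0)}.
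$$

Under *simple random assignment*, the $d_i$ are independent with means $p_i\in(0,1)$. Under *complete random assignment*, the treated set is uniform among the sets of size $n_T$, and $n_C=n-n_T$. The weights that define LOORA-DM require $n_T,n_C\ge2$.

Fix $\lambda\ge0$ and let $H=X(X^\top X+\lambda I)^{-1}X^\top$, with entries $h_{ij}$. As in AGJJ, the regressions must have unique solutions. This means that the inverse exists and that $h_{ii}<1$ for all $i$, both of which are automatic when $\lambda>0$.

Define an $n\times n$ matrix $A$, and a matrix $K$ that maps $\mathbb R^n$ to pair vectors, by
$$
a_{ii}=0,\qquad a_{ij}=\frac{h_{ij}}{1-h_{ii}}\quad(i\neq j),\qquad (Kv)_{ij}=a_{ij}v_j+a_{ji}v_i .
$$
By Lemma 3, $(Av)_i$ is the prediction for unit $i$ from the ridge regression of $v$ on $X$ that omits unit $i$.

## 3. Adjustment of the Horvitz–Thompson Estimator

### 3.1. The LOORA-HT Estimator

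Let $r_i=\sqrt{p_i(1-p_i)}$ and $\widetilde x_i=x_i/r_i$. We write $\widetilde X,\widetilde H,\widetilde A,\widetilde K$ for the matrices of Section 2 computed from the $\widetilde x_i$. Let $\widehat\beta^{(-i)}$ minimize $\sum_{j\ne i}(\widetilde y_j-\widetilde x_j^\top b)^2+\lambda\|b\|^2$, where
$$
\widetilde y_j=\frac{1-p_j}{p_jr_j}\,y_j\quad\text{if }d_j=1,\qquad
\widetilde y_j=\frac{p_j}{(1-p_j)r_j}\,y_j\quad\text{if }d_j=0.
$$
The estimator is
$$
\widehat\tau_{\rm LHT}=\frac1n\sum_i\Big(\frac{d_i}{p_i}-\frac{1-d_i}{1-p_i}\Big)\big(y_i-x_i^\top\widehat\beta^{(-i)}\big).
$$

### 3.2. The Bias and Variance of LOORA-HT

Define
$$
\mu_i=\frac{(1-p_i)y_i^{(1)}+p_iy_i^{(0)}}{r_i},\qquad
t_i=\frac{(1-p_i)^2y_i^{(1)}-p_i^2y_i^{(0)}}{r_i}.
$$

**Theorem 1** (AGJJ, Theorem 1). *Under simple random assignment, $\mathbb E[\widehat\tau_{\rm LHT}]=\tau$ and*
$$
\operatorname{Var}(\widehat\tau_{\rm LHT})
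=\frac1{n^2}\sum_i\frac{(\mu-\widetilde H\mu)_i^2}{(1-\widetilde h_{ii})^2}
+\frac1{n^2}\sum_{i<j}\widetilde h_{ij}^2\left(\frac{t_j}{r_j(1-\widetilde h_{ii})}+\frac{t_i}{r_i(1-\widetilde h_{jj})}\right)^2 .
$$

The summands are the squared coefficients of the estimation error in an orthonormal system, with one element for each unit and one for each pair. The next section finds the same structure under complete random assignment.

## 4. Adjustment of the Difference-in-Means Estimator

### 4.1. The LOORA-DM Estimator

Let $w_i=d_i/n_T-(1-d_i)/n_C$, so that $w^\top y$ is the difference in means. For $i\ne j$, the table below gives the regression weights $f_j^{(-i)}$ of AGJJ and defines a random pair vector $u$.

| $(d_i,d_j)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| $f_j^{(-i)}$ | $\dfrac1{n_T(n_T-1)}$ | $\dfrac1{n_T^2}$ | $\dfrac1{n_C^2}$ | $\dfrac1{n_C(n_C-1)}$ |
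| $u_{ij}$ | $\dfrac1{n_T(n_T-1)}$ | $-\dfrac1{n_Tn_C}$ | $-\dfrac1{n_Tn_C}$ | $\dfrac1{n_C(n_C-1)}$ |

Now let $\widehat\beta^{(-i)}$ minimize $\sum_{j\ne i}(\widetilde y_j^{(-i)}-x_j^\top b)^2+\lambda\|b\|^2$, where
$$
\widetilde y_j^{(-i)}=\frac{n_Tn_C(n-1)}n\,f_j^{(-i)}y_j .
$$
The estimator is
$$
\widehat\tau_{\rm LDM}=\sum_iw_i\big(y_i-x_i^\top\widehat\beta^{(-i)}\big).
$$

### 4.2. Unit Weights and Pair Weights

Define the nonrandom vectors
$$
m=\frac{n_Cy^{(1)}+n_Ty^{(0)}}n,\qquad
s=\frac{n-1}{n-2}\Big(n_C(n_C-1)y^{(1)}-n_T(n_T-1)y^{(0)}\Big).
$$
The first lemma shows that each term of the adjustment is linear in $(w,u)$.

**Lemma 1.** *For every assignment and all $i\ne j$,*
$$
w_i\,\widetilde y_j^{(-i)}=m_jw_i+m_j\,\frac{w_i+(n-1)w_j}{n(n-2)}+\frac{s_j}{n}\,u_{ij}.
$$

The second lemma contains all that we need to know about the design.

**Lemma 2.** *Under complete random assignment, $w$ and $u$ have mean zero, and*
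$$
\mathbb E[wu^\top]=0,\qquad
\mathbb E[ww^\top]=\frac{n}{(n-1)n_Tn_C}\,P,\qquad
\mathbb E[uu^\top]=\kappa\,\Pi,
$$
*where*
$$
\kappa=\frac{(n-1)(n-2)}{n(n-3)\,n_T(n_T-1)\,n_C(n_C-1)}.
$$

### 4.3. The Bias and Variance of LOORA-DM

Following AGJJ, set
$$
\widetilde\mu=\sqrt{\frac{n_C}{n_T}}\,y^{(1)}+\sqrt{\frac{n_T}{n_C}}\,y^{(0)},\qquad
\widetilde t=\begin{bmatrix}\widetilde t^{(0)}\\ \widetilde t^{(1)}\end{bmatrix}
=\begin{bmatrix}n_C(n_C-1)y^{(1)}-n_T^2y^{(0)}\\ n_C^2y^{(1)}-n_T(n_T-1)y^{(0)}\end{bmatrix}.
$$
Define the leave-one-out residuals $e$ and a matrix $G$ by
$$
e_i=\frac{(\widetilde\mu-H\widetilde\mu)_i}{1-h_{ii}},\qquad
G=\frac{A+(n-1)\operatorname{diag}(A^\top\mathbf 1)}{n(n-2)}.
$$

**Theorem 2.** *Under complete random assignment, $\mathbb E[\widehat\tau_{\rm LDM}]=\tau$ and*
$$
\operatorname{Var}(\widehat\tau_{\rm LDM})=\frac{\|P(e-G\widetilde\mu)\|^2}{n(n-1)}+\frac{\kappa}{n^2}\,\|\Pi Ks\|^2. \tag{1}
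$$
*Equivalently,*
$$
\operatorname{Var}(\widehat\tau_{\rm LDM})=\frac{\|Pe\|^2}{n(n-1)}
-\frac{2}{n^2(n-1)}\sum_{i\ne j}\frac{e_i}{1-h_{jj}}\Big(h_{ij}\widetilde\mu_i-\frac1{n-2}\sum_{k\ne i,j}h_{jk}\widetilde\mu_k\Big)
+\widetilde t^{\,\top}Q\,\widetilde t, \tag{2}
$$
*where $Q$ depends only on $n_T$, $n_C$, and $H$. With $\theta=(n_T-1,\;n_C-1)^\top$, it is*
$$
Q=\frac{1}{n(n-1)n_Tn_C}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes G^\top PG
\;+\;\frac{\kappa}{n^2(n-2)^2}\;\theta\theta^\top\otimes K^\top\Pi K. \tag{3}
$$

Equation (2) is the formula in Theorem 5 of AGJJ. Its middle term is the cross term from expanding the first square in (1).

## 5. Discussion

### 5.1. Asymptotic Normality

The same expansions give the limit theorems for both estimators.

**Corollary 1** (AGJJ, Theorems 2 and 6). *Fix $\lambda$ and the number of covariates, and let $n\to\infty$. Suppose that:*

1. *the covariates and potential outcomes are uniformly bounded;*
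2. *the $p_i$, or $n_T/n$, are bounded away from zero and one;*
3. *the smallest eigenvalue of $X^\top X/n$ is bounded away from zero.*

*Let $\rho=\mu-\widetilde H\mu$ for LOORA-HT and $\rho=P(\widetilde\mu-H\widetilde\mu)$ for LOORA-DM. If $\|\rho\|\to\infty$, then $n(\widehat\tau-\tau)/\|\rho\|$ is asymptotically standard normal.*

When $\lambda=0$ and $X$ includes an intercept, the vector $\rho$ for LOORA-DM is
$$
\sqrt{n_C/n_T}\,(I-H)y^{(1)}+\sqrt{n_T/n_C}\,(I-H)y^{(0)}.
$$
Then $\|\rho\|^2/n$ is the large-sample variance expression of Lin (2013).

### 5.2. Comparison with the Original Matrix

The appendix of AGJJ lists the entries of $Q$ individually. Appendix C shows that (3) agrees with that list after two corrections to the version we consulted.

1. In the diagonal entries of each block, the sums over $i\ne j$ should have denominator $D=n^3n_Tn_C(n-1)(n-2)$. The printed denominator is $F=n^3n_Tn_C(n_T-1)(n_C-1)$.
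2. In the off-diagonal entries $(k,\ell)$, the summand $h_{ik}h_{k\ell}/((1-h_{ii})(1-h_{\ell\ell}))$ should have $h_{i\ell}$ in place of $h_{ik}$.

An example shows that the printed list cannot be used as it stands. Take $n_T=n_C=2$, $X=\mathbf 1$, $\lambda=0$, and $y^{(1)}=-y^{(0)}=(1,0,0,0)^\top$. Then $\widetilde\mu=0$ and $\widetilde t^{(0)}=\widetilde t^{(1)}=(6,0,0,0)^\top$. The printed entries are $Q_{11}^{00}=Q_{11}^{11}=1/256$ and $Q_{11}^{01}=Q_{11}^{10}=-1/96$, which give a variance of $-15/32$. The estimator in fact equals $1/2$ under every assignment. Equation (1) gives zero, because here $K=N^\top/3$ and so $\Pi K=0$.

## 6. Conclusion

Under both designs, the exact variance of LOORA is the sum of a squared norm over units and a squared norm over pairs. Complete randomization centers the two coefficient vectors and shifts the first by $G\widetilde\mu$.

Ridge regression enters the proof only through the fact that $A$ is nonrandom and has zero diagonal. Unbiasedness and equation (1), with $e=\widetilde\mu-A\widetilde\mu$, therefore hold for any linear predictor with these two properties. Examples include leave-one-out kernel and nearest-neighbor smoothers whose weights depend only on the covariates.

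## Appendix A: Linear Algebra Tools

Both lemmas in this appendix are standard.

**Lemma 3.** *If $b$ minimizes $\sum_{j\ne i}(v_j-x_j^\top b)^2+\lambda\|b\|^2$, then $x_i^\top b=(Av)_i$. Moreover, $(v-Av)_i=(v-Hv)_i/(1-h_{ii})$.*

*Proof.* The normal equations are
$$
(X^\top X+\lambda I)b-x_ix_i^\top b=\sum_{j\ne i}x_jv_j.
$$
Multiplying on the left by $x_i^\top(X^\top X+\lambda I)^{-1}$ gives $(1-h_{ii})x_i^\top b=\sum_{j\ne i}h_{ij}v_j$, which is the first claim. Subtracting this equation from $(1-h_{ii})v_i$ gives the second. ∎

**Lemma 4.** *For $n\ge3$, $\operatorname{tr}\Pi=n(n-3)/2$ and*
$$
\Pi=I-\frac{N^\top N}{n-2}+\frac{2\,\mathbf 1\mathbf 1^\top}{(n-1)(n-2)}.
$$

*Proof.* The matrix $NN^\top=(n-2)I+\mathbf 1\mathbf 1^\top$ has inverse $\big(I-\mathbf 1\mathbf 1^\top/(2n-2)\big)/(n-2)$. Hence $N$ has rank $n$, and $\operatorname{tr}\Pi=\binom n2-n$. The formula follows from $\Pi=I-N^\top(NN^\top)^{-1}N$ and $N^\top\mathbf 1=2\cdot\mathbf 1$. ∎

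## Appendix B: Main Proofs

### B.1. Proof for Section 3

*Proof of Theorem 1.* Let $\xi_i=(d_i-p_i)/r_i$, so that the Horvitz–Thompson weight of unit $i$ is $\xi_i/r_i$. Any function of $d_i$ satisfies $\phi(d_i)=\mathbb E[\phi(d_i)]+r_i(\phi(1)-\phi(0))\xi_i$. In particular,
$$
\xi_iy_i/r_i=\tau_i+\mu_i\xi_i,\qquad \widetilde y_i=\mu_i+(t_i/r_i)\,\xi_i .
$$
By Lemma 3, $x_i^\top\widehat\beta^{(-i)}/r_i=(\widetilde A\widetilde y)_i$. Therefore
$$
n(\widehat\tau_{\rm LHT}-\tau)=\sum_i(\mu-\widetilde A\mu)_i\,\xi_i-\sum_{i<j}\big(\widetilde K(t/r)\big)_{ij}\,\xi_i\xi_j. \tag{4}
$$
By independence, the variables $\xi_i$ and $\xi_i\xi_j$ for $i<j$ have mean zero and are orthonormal. Thus (4) has mean zero and variance $\|\mu-\widetilde A\mu\|^2+\|\widetilde K(t/r)\|^2$. Lemma 3 and the definition of $\widetilde K$ turn this into the stated formula. ∎

### B.2. Proofs for Section 4

*Proof of Lemma 1.* For either value of $d_i$, the table in Section 4.1 gives
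$$
\begin{aligned}
d_j=1:&\qquad w_i\widetilde y_j^{(-i)}=\tfrac{n-1}n\,n_Cy_j^{(1)}u_{ij}, & (n-1)w_i+w_j&=n(n_T-1)u_{ij},\\
d_j=0:&\qquad w_i\widetilde y_j^{(-i)}=-\tfrac{n-1}n\,n_Ty_j^{(0)}u_{ij},\quad & (n-1)w_i+w_j&=-n(n_C-1)u_{ij}.
\end{aligned}
$$
Since $n(n-2)+1=(n-1)^2$, the right side of the lemma is
$$
\frac{n-1}{n(n-2)}\Big\{m_j\big[(n-1)w_i+w_j\big]+\big[n_C(n_C-1)y_j^{(1)}-n_T(n_T-1)y_j^{(0)}\big]u_{ij}\Big\}.
$$
If $d_j=1$, the terms in $y_j^{(0)}$ cancel and the braces equal $(n-2)n_Cy_j^{(1)}u_{ij}$. If $d_j=0$, the terms in $y_j^{(1)}$ cancel and the braces equal $-(n-2)n_Ty_j^{(0)}u_{ij}$. In both cases the right side equals $w_i\widetilde y_j^{(-i)}$. ∎

*Proof of Lemma 2.* Every assignment satisfies $\mathbf 1^\top w=0$ and $Nu=0$. Indeed, $(Nu)_i$ is $1/n_T-1/n_T$ for a treated unit and $1/n_C-1/n_C$ for a control. Thus $w^\top=w^\top P$ and $u^\top=u^\top\Pi$.

The design is invariant under relabeling of the units. Hence $\mathbb E[w]$ and $\mathbb E[u]$ are constant vectors, and each second moment depends only on the number of units that its two indices share. The entries of $N$ and $N^\top N$ count these shared units. So there are scalars $c_1,\dots,c_7$ with
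$$
\mathbb E[ww^\top]=c_1I+c_2\mathbf 1\mathbf 1^\top,\qquad
\mathbb E[wu^\top]=c_3N+c_4\mathbf 1\mathbf 1^\top,\qquad
\mathbb E[uu^\top]=c_5I+c_6N^\top N+c_7\mathbf 1\mathbf 1^\top .
$$
Multiply $\mathbb E[w^\top]$ and $\mathbb E[ww^\top]$ on the right by $P$, and multiply $\mathbb E[u^\top]$, $\mathbb E[wu^\top]$, and $\mathbb E[uu^\top]$ on the right by $\Pi$. None of them changes. Since $\mathbf 1^\top P=0$, $N\Pi=0$, and $\mathbf 1^\top\Pi=\frac12\mathbf 1^\top N\Pi=0$, we obtain
$$
\mathbb E[w]=0,\quad \mathbb E[u]=0,\quad \mathbb E[wu^\top]=0,\quad \mathbb E[ww^\top]=c_1P,\quad \mathbb E[uu^\top]=c_5\Pi .
$$

Finally, take traces. For every assignment, $\|w\|^2=n/(n_Tn_C)$ and
$$
\|u\|^2=\frac1{2n_T(n_T-1)}+\frac1{n_Tn_C}+\frac1{2n_C(n_C-1)}=\frac{(n-1)(n-2)}{2n_T(n_T-1)n_C(n_C-1)}.
$$
Dividing these by $\operatorname{tr}P=n-1$ and $\operatorname{tr}\Pi=n(n-3)/2$ gives $c_1$ and $c_5=\kappa$. ∎

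*Proof of Theorem 2.*

**Step 1: Mean and variance.** For either value of $d_i$, we have $w_iy_i=\tau_i/n+w_im_i$. Applying Lemma 3 and then Lemma 1,
$$
\widehat\tau_{\rm LDM}-\tau=w^\top m-\sum_{i\ne j}a_{ij}\,w_i\widetilde y_j^{(-i)}
=w^\top(m-Am-Gm)-\frac1n\,u^\top Ks .
$$
Because $nm=\sqrt{n_Tn_C}\,\widetilde\mu$ and $\widetilde\mu-A\widetilde\mu=e$, this is
$$
n(\widehat\tau_{\rm LDM}-\tau)=\sqrt{n_Tn_C}\;w^\top(e-G\widetilde\mu)-u^\top Ks. \tag{5}
$$
Lemma 2 now gives unbiasedness and (1).

**Step 2: The expanded form.** Let $\delta_j$ be the $j$th coordinate vector, and put $g^{jk}=P(\delta_j+(n-1)\delta_k)$ for $j\neq k$. This vector has entry $0$ at $j$, entry $n-2$ at $k$, and entry $-1$ elsewhere. By the definition of $G$,
$$
n(n-2)\,PGv=\sum_{j\ne k}a_{jk}v_k\,g^{jk}\qquad\text{for all }v\in\mathbb R^n. \tag{6}
$$
Hence
$$
(PG\widetilde\mu)_i=\frac1n\sum_{j\ne i}\Big(a_{ji}\widetilde\mu_i-\frac1{n-2}\sum_{k\ne i,j}a_{jk}\widetilde\mu_k\Big).
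$$
The cross term $-2e^\top PG\widetilde\mu/(n(n-1))$ in (1) is therefore the middle term of (2). The terms of (1) in $\|PG\widetilde\mu\|^2$ and $\|\Pi Ks\|^2$ sum to $\widetilde t^{\,\top}Q\,\widetilde t$, because
$$
\widetilde\mu=\frac{\widetilde t^{(1)}-\widetilde t^{(0)}}{\sqrt{n_Tn_C}},\qquad
s=\frac{(n_T-1)\widetilde t^{(0)}+(n_C-1)\widetilde t^{(1)}}{n-2}.
$$
The remaining term is $\|Pe\|^2/(n(n-1))$. ∎

### B.3. Proof for Section 5

*Proof of Corollary 1.* The assumptions and $\widetilde X^\top\widetilde X\succeq4X^\top X$ imply that all entries of $H,A,\widetilde H,\widetilde A$ are uniformly $O(1/n)$. In particular, $\rho$ has bounded entries. Also, $\kappa=O(n^{-4})$ and the entries of $s$ are $O(n^2)$. Using Lemma 3 for the first two, the vectors
$$
(\widetilde A-\widetilde H)\mu,\qquad (A-H)\widetilde\mu,\qquad G\widetilde\mu,\qquad \widetilde K(t/r),\qquad \sqrt\kappa\,Ks
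$$
all have entries of order $O(1/n)$. Each has at most $n^2$ entries, so each has bounded norm.

By (4), (5), and Lemma 2, $n(\widehat\tau-\tau)$ thus equals a linear term plus a remainder with bounded second moment. The remainder is negligible because $\|\rho\|\to\infty$.

For LOORA-HT, the linear term is $\sum_i\rho_i\xi_i$. Its summands are independent and uniformly bounded, and its variance is $\|\rho\|^2\to\infty$. Lindeberg's theorem applies.

For LOORA-DM, the linear term is $\sqrt{n_Tn_C}\,w^\top\rho$. It is a positive multiple of $\sum_id_i\rho_i$ and has variance $n\|\rho\|^2/(n-1)$. Hájek's central limit theorem (Li and Ding, 2017, Theorem 1) states that, when $\sum_i\rho_i=0$, the standardized sum $\sum_id_i\rho_i$ is asymptotically standard normal provided
$$
\frac{(n-1)\max_i\rho_i^2}{\min(n_T,n_C)\,\|\rho\|^2}\to0.
$$
Here this ratio is $O(\|\rho\|^{-2})$. ∎

## Appendix C: The Entries of $Q$

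This appendix supports only the comparison in Section 5.2. For the blocks $Q^{11}$, $Q^{00}$, and $Q^{01}=Q^{10}$, respectively, put
$$
(\epsilon,\sigma)=\Big(1,\ \frac{n-1}{n_T-1}\Big),\qquad\Big(1,\ \frac{n-1}{n_C-1}\Big),\qquad(-1,\ 0).
$$
Let $\chi=(g^{ik})^\top g^{j\ell}$ and $\pi=\frac{n-1}{n-3}\,\Pi_{\{i,k\},\{j,\ell\}}$. By (3) and (6), the $(k,\ell)$ entry of a block is
$$
\frac1D\sum_{i\ne k}\sum_{j\ne\ell}\omega\,a_{ik}a_{j\ell},\qquad
\omega=\frac{\epsilon\chi}{n-2}+\big((n-2)\sigma-(n-1)\epsilon\big)\pi .
$$
The entries of $g^{ik}$ and Lemma 4 give the following values.

| Indices | $\chi$ | $\pi$ | $\omega$ |
|---|---|---|---|
| $k=\ell,\ i=j$ | $(n-1)(n-2)$ | $1$ | $(n-2)\sigma$ |
| $k=\ell,\ i\ne j$ | $n^2-3n+1$ | $-\frac1{n-2}$ | $n\epsilon-\sigma$ |
| $k\ne\ell,\ i=j$ | $1-n$ | $-\frac1{n-2}$ | $-\sigma$ |
| $i=\ell,\ j=k$ | $n-2$ | $1$ | $(n-2)(\sigma-\epsilon)$ |
| exactly one of $i=\ell$, $j=k$ | $-1$ | $-\frac1{n-2}$ | $\epsilon-\sigma$ |
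| all distinct | $-n$ | $\frac2{(n-2)(n-3)}$ | $\frac{2\sigma-(n+1)\epsilon}{n-3}$ |

For the block $Q^{11}$, the constants in the appendix of AGJJ are $a_T=n-\sigma$ and $\bar a_T=(n_T-1)(n+1-2\sigma)$. The constants $a_C$ and $\bar a_C$ correspond to $Q^{00}$ in the same way. With these substitutions, the first, third, fourth, and sixth rows reproduce their terms exactly. The second row gives the corrected denominator in Section 5.2, and the fifth gives the corrected index.
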